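# Sharp limits on the angle safeguard in Newton-type methods for multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gonçalves, Lima and Prudente globalize multiobjective Newton-type methods by an angle safeguard with parameter $\Gamma_1$, a length safeguard, and a nonmonotone line search with averaging weight $\eta$. They prove superlinear convergence for $\Gamma_1\le 1/(2\kappa)$, where $\kappa$ is the ratio of common upper and lower bounds on the Hessians. We study how far this restriction can be relaxed for strongly convex objectives. Our positive results assume an Armijo constant below $1/2$ and a small enough length parameter. First, their general algorithm admits a finitely terminating run on every strongly convex quadratic problem, from every starting point, if and only if $\Gamma_1\le(1+\sqrt\eta)/2$. Above this threshold there is a planar biobjective problem on which, from an open set of starting points, no run converges faster than linearly. Second, the largest $\Gamma_1$ that allows $N$-step superlinear convergence, uniformly near a solution, has order $\kappa^{-1/(2N)}$. The lower bound covers all admissible directions, and a globally convergent Newton-type method matches it. Third, within its range $\Gamma_1<1/2$, their safeguarded Newton method has the exact worst-case threshold $\sqrt{2\kappa+1}/(\kappa+1)$.

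**Keywords:** Multiobjective optimization, Newton method, angle condition, nonmonotone line search, lower bounds

**AMS subject classifications:** 49M15, 65K05, 90C29, 90C60

## 1 Introduction

Descent methods for minimizing $F=(F_1,\dots,F_m)$ move along directions that improve all objectives to first order. The basic examples are the steepest descent method [8] and the Newton method [7]. The latter converges superlinearly for strongly convex objectives, and it solves strongly convex quadratic problems in one iteration [3, Corollary 4.1].

To handle nonconvex problems, Gonçalves, Lima and Prudente [10] adapted a scalar strategy from [1]. They require each search direction $d$ at $x$ to satisfy
$$\max_j\langle\nabla F_j(x),d\rangle\le-\Gamma_1\|d_{SD}(x)\|\,\|d\|,\tag{1}$$
$$\|d\|\ge\Gamma_2\|d_{SD}(x)\|,\tag{2}$$
where $d_{SD}(x)$ is the steepest descent direction. Step sizes come from the average-type line search of [11, 15], with weight $\eta\in[0,1[$. Every limit point of the resulting general algorithm is Pareto critical [10, Theorem 8]. Their Newton instance requires $\Gamma_1<1/2$. It is locally superlinear if the eigenvalues of the Hessians lie in $[a,b]$, $\Gamma_2\le1/b$, and $\Gamma_1\le1/(2\kappa)$ with $\kappa:=b/a$ [10, Theorem 13].

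Rescaling $F$ meets the restriction on $\Gamma_2$, but it has no effect on the one on $\Gamma_1$. It is familiar from scalar optimization that a fixed angle test may reject Newton's direction. This does not settle what the test costs, because a method can use other admissible directions to reach a point where a fast step is allowed. We therefore ask what the *best* choice of directions can achieve. There are three answers. In the positive statements, the Armijo constant $\sigma$ is below $1/2$.

1. **Any number of steps.** If $\Gamma_1\le(1+\sqrt\eta)/2$ and $\Gamma_2$ is small enough, every strongly convex quadratic problem admits a finitely terminating run (Theorem 5). For larger $\Gamma_1$, two quadratics in the plane rule out even R-superlinear convergence from an open set of starting points (Theorem 3). With one objective, every $\Gamma_1<1$ allows termination, so this threshold comes from the conflict between objectives.

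2. **A prescribed number of steps.** If $\Gamma_1\ge23\,\kappa^{-1/(2N)}$, there are a quadratic problem and starting points arbitrarily near its Pareto set from which no run reduces the distance to that set below one half of its initial value in $N$ iterations (Theorem 6). If $\Gamma_1<\frac{1-2\sigma}{24}\kappa^{-1/(2N)}$ and $\Gamma_2\le1/(9b)$, a new instance of the general algorithm is locally $N$-step superlinear (Theorem 9).

3. **The Newton instance of [10].** The bound $1/(2\kappa)$ can be replaced by $\sqrt{2\kappa+1}/(\kappa+1)$. For every larger $\Gamma_1<1/2$, the method is at best linear on some quadratic problem (Theorem 12).

Later superlinear results include those for a modified BFGS method [12], cubic regularization [9], and preconditioned proximal methods [4]. These methods do not impose (1) with a prescribed constant. For one objective, [14] gives linear rates that hold for all directions satisfying angle and length conditions, and so concerns the worst admissible direction. The multiobjective lower bounds of [13] restrict the information available to a method. Ours hold even when $F$ is completely known. To our knowledge, the three thresholds above are new.

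Section 2 collects notation and recalls the algorithms of [10]. Sections 3, 4 and 5 prove the three results in the order listed, and section 6 comments on their scope.

## 2 Preliminaries

Throughout, $F:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable, norms are Euclidean, and vector inequalities are componentwise. Let $\Delta$ be the unit simplex of $\mathbb R^m$. We write
$$F_\lambda:=\sum_j\lambda_jF_j\quad(\lambda\in\Delta),\qquad f(x,d):=\max_j\langle\nabla F_j(x),d\rangle .$$

### 2.1 Directions and Quadratic Problems

The following facts can be found in [10, Section 2]. Put $\omega(x):=\min_{\lambda\in\Delta}\|\nabla F_\lambda(x)\|$, and let $\lambda^{SD}(x)$ attain the minimum. Then $d_{SD}(x)=-\nabla F_{\lambda^{SD}(x)}(x)$, and $x$ is Pareto critical exactly when $\omega(x)=0$. Moreover,
$$f(x,d_{SD}(x))=-\omega(x)^2,\qquad f(x,d)\ge-\omega(x)\|d\|\quad\text{for all }d.\tag{3}$$

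Given symmetric matrices with $aI\preceq B_j\preceq bI$, where $a>0$, the Newton-type direction $d_N(x)$ minimizes $\max_j\{\langle\nabla F_j(x),d\rangle+\frac12\langle B_jd,d\rangle\}$. Its optimal value is $\theta_N(x)$. There is $\lambda^N=\lambda^N(x)\in\Delta$ such that, with $B:=\sum_j\lambda^N_jB_j$,
$$d_\lambda(x):=\nabla F_{\lambda^N}(x)=-Bd_N,\qquad\theta_N=-\tfrac12\langle Bd_N,d_N\rangle,\tag{4}$$
$$\langle\nabla F_j(x),d_N\rangle\le\theta_N-\tfrac12\langle B_jd_N,d_N\rangle,\quad\text{with equality if }\lambda^N_j>0.\tag{5}$$
Also $\|d_N(x)\|\le\omega(x)/a$, by [10, Lemma 9(c)]. Unless stated otherwise, $B_j=\nabla^2F_j(x)$.

Let $\mathcal Q(a,b)$ be the class of maps $F$, with any $n$ and $m$, whose components are quadratic with Hessians $aI\preceq H_j\preceq bI$. We set $\kappa:=b/a$ and $H_\lambda:=\sum_j\lambda_jH_j$. For such $F$, the Pareto set $\mathcal P$ is the set of critical points.

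**Lemma 1.** *Let $F\in\mathcal Q(a,b)$ and $x\in\mathbb R^n$. Then:*

*(a) $a\operatorname{dist}(x,\mathcal P)\le\omega(x)\le b\operatorname{dist}(x,\mathcal P)$;*

*(b) $F(y)\le F(x)$ implies $\|y-x\|\le2\omega(x)/a$;*

*(c) $x+d_N(x)\in\mathcal P$ and $F(x+d_N(x))\le F(x)$.*

*Proof.* The set $\mathcal P$ consists of the minimizers $y_\lambda$ of the functions $F_\lambda$, and $\nabla F_\lambda(x)=H_\lambda(x-y_\lambda)$. This gives (a). For (b), take $\lambda=\lambda^{SD}(x)$ and note that $0\ge F_\lambda(y)-F_\lambda(x)\ge-\omega(x)\|y-x\|+\frac a2\|y-x\|^2$. Item (c) follows from (4) and (5). □

### 2.2 The Safeguarded Algorithms

**Algorithm 1.** *(The General Algorithm of [10])*

**Step 0.** Choose $x^0$, $\Gamma_1\in\,]0,1]$, $\Gamma_2>0$, $\sigma\in\,]0,1[$ and $\eta\in[0,1[$. Put $C^0=F(x^0)$, $q_0=1$ and $k=0$.

**Step 1.** Stop if $\omega(x^k)=0$. Otherwise pick any $d^k$ satisfying (1) and (2) at $x^k$.

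**Step 2.** Backtrack from $t_k=1$ until $x^{k+1}:=x^k+t_kd^k$ satisfies
$$F_j(x^{k+1})\le C^k_j+\sigma t_kf(x^k,d^k),\qquad j=1,\dots,m.\tag{6}$$

**Step 3.** Put $q_{k+1}=\eta q_k+1$, $\eta_k=\eta q_k/q_{k+1}$ and $C^{k+1}=\eta_kC^k+(1-\eta_k)F(x^{k+1})$. Increase $k$ and return to Step 1.

A *run* is any sequence that this scheme can generate. Since (1) is positively homogeneous in $d$, it also holds for the step $x^{k+1}-x^k$.

**Lemma 2.** *The weights $\eta_k$ are nondecreasing and tend to $\eta$. In every run, $F(x^k)\le C^k\le F(x^0)$. The slack $S^k:=C^k-F(x^k)$ satisfies $S^0=0$ and*
$$S^{k+1}=\eta_k\left[S^k+F(x^k)-F(x^{k+1})\right],\tag{7}$$
*where the bracket is nonnegative.*

*Proof.* We have $\eta_k=1-1/q_{k+1}$ and $q_k=1+\eta+\dots+\eta^k$. By (6), $F(x^{k+1})\le C^k$. The remaining claims follow from the update of $C^k$. □

We need the Newton instance only at points where all Hessians are positive definite. There it takes the following form.

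**Algorithm 2.** *(The Safeguarded Newton Algorithm of [10])* Let $\Gamma_1,\sigma<1/2$ and $\mu_{ini}>0$. At a noncritical iterate $x$, compute $d_N(x)$ with $B_j=\nabla^2F_j(x)+\mu I$ for $\mu=(2^i-1)\mu_{ini}$, $i=0,1,\dots$, until
$$f(x,d_N(x))\le-\Gamma_1\|d_\lambda(x)\|\,\|d_N(x)\|.\tag{8}$$
If $d_N(x)$ is shorter than $\Gamma_2\|d_\lambda(x)\|$, stretch it to that length. Then apply Steps 2 and 3 of Algorithm 1.

## 3 The Exact Threshold for the General Algorithm

### 3.1 Above the Threshold

In the next example, (1) forces a nearly linear objective to receive most of the available decrease. What remains for the other objective does not pay for its curvature along a full step.

**Theorem 3.** *Let $\Gamma_1>(1+\sqrt\eta)/2$ and $\sqrt\eta<\rho<2\Gamma_1-1$. There are a strongly convex quadratic $F:\mathbb R^2\to\mathbb R^2$ and a neighborhood $U$ of a Pareto point with the following property. For all $\Gamma_2$ and $\sigma$, every run of Algorithm 1 from $x^0\in U\setminus\mathcal P$ is infinite and satisfies*
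$$\operatorname{dist}(x^k,\mathcal P)\ge\rho^k\operatorname{dist}(x^0,\mathcal P),\qquad k\ge0.$$

*Proof.* Take $0<\alpha<\Gamma_1-(1+\rho)/2$ and $c:=1+1/\alpha$. For $x=(u,v)$, define
$$F_1(x)=\tfrac12(u^2+v^2),\qquad F_2(x)=\tfrac{\alpha^2}{2}\left((u-c)^2+v^2\right).$$
Then $\mathcal P=[0,c]\times\{0\}$. Put
$$\beta(x):=\frac{c}{c-u}\left(1-\frac{\Gamma_1u}{\|\nabla F_1(x)-\nabla F_2(x)\|}\right).$$
At $\bar x=(1,0)$ we have $\beta(\bar x)=1+\alpha-\Gamma_1<(1-\rho)/2$. Let $V$ be a neighborhood of $\bar x$ on which $0<u<c$ and $\beta<(1-\rho)/2$. By Lemmas 1(b) and 2, all runs starting in a small enough neighborhood $U$ of $\bar x$ stay in $V$. On $V$, $\operatorname{dist}(x,\mathcal P)=|v|$.

Consider a step $s$ from $x=(u,v)$ to $x^+=(u^+,v^+)$, and put $\pi_j:=-\langle\nabla F_j(x),s\rangle>0$. The identity $\alpha^2(c-u)\nabla F_1(x)+u\nabla F_2(x)=\alpha^2c\,(0,v)$ yields
$$\alpha^2(c-u)\pi_1+u\pi_2=\alpha^2c\,v(v-v^+).\tag{9}$$
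In particular, $v(v-v^+)>0$. The number $\omega(x)$ is at least the distance from the origin to the line through the two gradients, which equals $\alpha^2c|v|/\|\nabla F_1(x)-\nabla F_2(x)\|$. Hence (1) gives
$$\pi_2\ge\frac{\Gamma_1\alpha^2c\,v(v-v^+)}{\|\nabla F_1(x)-\nabla F_2(x)\|}.$$
Substituting in (9), we get $\pi_1\le\beta(x)v(v-v^+)$. With $\zeta:=\rho(1-\rho)/4$, it follows that
$$\begin{aligned}F_1(x)-F_1(x^+)&\le\tfrac{1-\rho}{2}v(v-v^+)-\tfrac12(v-v^+)^2\\&=\zeta\left(\frac{(v^+)^2}{\rho^2}-v^2\right)-\frac{1+\rho}{4\rho}(\rho v-v^+)^2 .\end{aligned}$$

Since $\eta_k\le\rho^2$, (7) now gives $S_1^{k+1}\le\rho^2S_1^k+\zeta v_{k+1}^2-\rho^2\zeta v_k^2$. Equivalently,
$$\zeta v_{k+1}^2-S_1^{k+1}\ge\rho^2\left(\zeta v_k^2-S_1^k\right).$$
As $S_1^0=0$ and $S_1^k\ge0$, we conclude that $v_k^2\ge\rho^{2k}v_0^2$. □

### 3.2 At and Below the Threshold

The converse uses three phases. Short steepest descent steps align $d_{SD}$ with $d_N$. Mixed steps then shrink the squared error faster than the slack decays. Finally, the slack pays for one step into $\mathcal P$.

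In this subsection, $\varepsilon\in\,]0,1/2]$ is a small parameter. The symbol $o(1)$ denotes a scalar or vector whose norm is bounded by a function of $\varepsilon$ that tends to zero with $\varepsilon$. That function may depend on $a,b,\Gamma_1,\sigma,\eta$, but not on $F$ or $x^0$. We write $o(r)$ for $r\,o(1)$, and similarly $o(r^2)$.

The next lemma is modeled on the monotonicity of the Rayleigh quotient along the gradient flow of a scalar quadratic. It needs neither unique multipliers nor strict complementarity.

**Lemma 4.** *Let $F\in\mathcal Q(a,b)$, and suppose that the sequence $x^{k+1}=x^k+(\varepsilon/b)d_{SD}(x^k)$ never meets $\mathcal P$. Then it converges to some $y\in\mathcal P$. For infinitely many $k$, the following holds with $e:=x^k-y$, $r:=\|e\|$ and some $h\in[a,b]$. If $\rho\in[0,1]$ and $z=y+\rho e+o(r)$, then*
$$d_{SD}(z)=-\rho he+o(r),\qquad d_N(z)=-\rho e+o(r),\qquad\theta_N(z)=-\tfrac12\rho^2hr^2+o(r^2).$$

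*Proof.* (i) *Choice of $k$.* Put $t:=\varepsilon/b$ and $\omega_k:=\omega(x^k)$. By (3), each objective decreases by at least $(1-\varepsilon)t\omega_k^2$ at iteration $k$. Thus $\omega_k\to0$, and the sequence is bounded and has a limit point $y\in\mathcal P$. Define $e_k:=x^k-y$, $r_k:=\|e_k\|$ and $\delta_k:=\min_j[F_j(x^k)-F_j(y)]$. Then
$$0<\delta_{k+1}\le\delta_k-(1-\varepsilon)t\omega_k^2.\tag{10}$$
Expanding $F_\lambda(y)$ around $x^k$, with $\lambda=\lambda^{SD}(x^k)$, gives
$$\omega_kr_k\ge\langle-d_{SD}(x^k),e_k\rangle\ge\delta_k+\tfrac12\langle H_\lambda e_k,e_k\rangle.\tag{11}$$
Hence $a\le2\omega_k/r_k$, and $x^k\to y$.

By this bound and (10), $\delta_k/r_k^2$ stays away from zero. Therefore
$$\delta_{k+1}/r_{k+1}^2\ge(1-\varepsilon at)\,\delta_k/r_k^2$$
for infinitely many $k$. For these $k$, (10) and $r_{k+1}^2\ge r_k^2-2t\omega_kr_k$ give
$$1-(1-\varepsilon)\frac{t\omega_k^2}{\delta_k}\ge\frac{\delta_{k+1}}{\delta_k}\ge1-\varepsilon at-\frac{2t\omega_k}{r_k}\ge1-2(1+\varepsilon)\frac{t\omega_k}{r_k}.$$
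Consequently,
$$\omega_kr_k\le2\delta_k\frac{1+\varepsilon}{1-\varepsilon}.\tag{12}$$

(ii) *Approximate multipliers.* Define
$$\Lambda:=\{\lambda\in\Delta:\nabla F_\lambda(y)=0\},\qquad\Lambda_k:=\{\lambda\in\Delta:\|\nabla F_\lambda(y)\|\le4b\kappa r_k\}.$$
Every $\lambda\in\Delta$ close enough to a given $\bar\lambda\in\Lambda$ satisfies $\lambda\ge(1-\varepsilon)\bar\lambda$. So $(1-\varepsilon)\Lambda+\varepsilon\Delta$ is a neighborhood of $\Lambda$ in $\Delta$. By compactness, it contains $\Lambda_k$ for all large $k$. Fix any such $k$ that also satisfies (12), and write $x,e,r,\delta$ without the index.

Since $F(x)\ge F(y)$, we have $\langle\nabla F_j(y),e\rangle\ge-br^2/2$ for every $j$. For $\bar\lambda\in\Lambda$, we have $\langle H_{\bar\lambda}e,e\rangle=2[F_{\bar\lambda}(x)-F_{\bar\lambda}(y)]\ge2\delta$. It follows that
$$\langle\nabla F_\lambda(y),e\rangle\ge-\tfrac12\varepsilon br^2,\qquad\langle H_\lambda e,e\rangle\ge2(1-\varepsilon)\delta\qquad(\lambda\in\Lambda_k).\tag{13}$$
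If $\|z-y\|\le2r$, then $\omega(z)\le2br$ and $\|d_\lambda(z)\|\le b\|d_N(z)\|\le2b\kappa r$. Hence $\lambda^{SD}(z)$ and $\lambda^N(z)$ belong to $\Lambda_k$.

(iii) *Alignment at $x$.* Write $\lambda^0:=\lambda^{SD}(x)=(1-\varepsilon)\lambda^*+\varepsilon\lambda'$, with $\lambda^*\in\Lambda$ and $\lambda'\in\Delta$. Put $h:=\langle H_{\lambda^*}e,e\rangle/r^2$. Then $\|H_{\lambda^0}-H_{\lambda^*}\|\le\varepsilon b$ and $2\delta\le hr^2\le br^2$. By (11) and (12),
$$2\delta+o(r^2)\ge\omega(x)r\ge\langle-d_{SD}(x),e\rangle\ge\delta+\tfrac12hr^2+o(r^2)\ge2\delta+o(r^2).$$
Thus $2\delta$, $\omega(x)r$ and $\langle-d_{SD}(x),e\rangle$ all equal $hr^2+o(r^2)$. Expanding $\|d_{SD}(x)+he\|^2$ shows that $d_{SD}(x)=-he+o(r)$.

(iv) *Alignment at $z$.* For $\lambda\in\Lambda_k$, (13) now gives
$$\langle\nabla F_\lambda(z),e\rangle\ge\rho\langle H_\lambda e,e\rangle+o(r^2),\qquad\langle H_\lambda e,e\rangle\ge hr^2+o(r^2).\tag{14}$$
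In particular, $\langle-d_{SD}(z),e\rangle\ge\rho hr^2+o(r^2)$. For $\hat\lambda:=\rho\lambda^0+(1-\rho)\lambda^*$, we have
$$\nabla F_{\hat\lambda}(z)=\rho\left[\nabla F_{\lambda^0}(y)+H_{\lambda^0}e\right]+o(r)=\rho he+o(r),$$
so $\omega(z)\le\rho hr+o(r)$. These two bounds prove the formula for $d_{SD}(z)$.

Since $y$ minimizes $F_{\lambda^*}$,
$$\theta_N(z)\ge F_{\lambda^*}(y)-F_{\lambda^*}(z)=-\tfrac12\rho^2hr^2+o(r^2).$$
Take $\lambda=\lambda^N(z)$ and $w:=d_N(z)+\rho e$. By (4), (14) and the last inequality,
$$\begin{aligned}a\|w\|^2\le\langle H_\lambda w,w\rangle&=-2\theta_N(z)-2\rho\langle\nabla F_\lambda(z),e\rangle+\rho^2\langle H_\lambda e,e\rangle\\&\le-2\theta_N(z)-\rho^2hr^2+o(r^2)\le o(r^2).\end{aligned}$$
This proves the other two formulas. □

**Theorem 5.** *Let $\Gamma_1\le(1+\sqrt\eta)/2$ and $\sigma<1/2$. There is $\bar\Gamma_2>0$, depending only on $a,b,\Gamma_1,\sigma,\eta$, with the following property. If $\Gamma_2\le\bar\Gamma_2$, then for every $F\in\mathcal Q(a,b)$ and every $x^0$, some run of Algorithm 1 reaches $\mathcal P$ in finitely many iterations.*

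*Proof.* If $\eta=0$, put $\tau=1$ and $K=1$. If $\eta>0$, choose $\tau\in\,]1-\sqrt\eta,1[$ so close to $1-\sqrt\eta$ that
$$1-\frac\tau2+\frac{\tau}{2\kappa}>\Gamma_1.\tag{15}$$
Then choose $\tilde\eta\in\,](1-\tau)^2,\eta[$ and an integer $K\ge1$ with
$$\tilde\eta^K\tau a/4\ge b(1-\tau)^{2K}.\tag{16}$$
Inequality (15) also holds when $\eta=0$. With these constants fixed, we take $\varepsilon$ small and put $\bar\Gamma_2:=\varepsilon/b$. All steps below have $t_k=1$.

*First phase.* The direction $(\varepsilon/b)d_{SD}(x^k)$ satisfies (1), (2) and (6). If these steps reach $\mathcal P$, we are done. Otherwise, follow them up to an index $k$ given by Lemma 4. When $\eta>0$, take $k$ so large that $\eta_k\ge\tilde\eta$.

*Second phase.* Take $K$ steps of the form
$$s=\tau^2d_N(z)+\frac{\tau(1-\tau)}{h}\,d_{SD}(z),$$
where $z$ is the current point. By Lemma 4 and induction, step number $i=0,\dots,K-1$ starts at $z=y+\rho e+o(r)$ with $\rho=(1-\tau)^i$, where $\rho=1$ for $i=0$. Moreover,
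$$s=-\tau\rho e+o(r),\qquad\omega(z)\|s\|=\tau\rho^2hr^2+o(r^2).$$
By (3), (5) and $\tau d_N(z)=s+o(r)$,
$$\begin{aligned}F_j(z+s)-F_j(z)&=\langle\nabla F_j(z),s\rangle+\tfrac12\langle H_js,s\rangle\\&\le\tau^2\theta_N(z)-\frac{\tau(1-\tau)}h\omega(z)^2+o(r^2)\\&=-\left(1-\tfrac\tau2+o(1)\right)\omega(z)\|s\|.\end{aligned}$$
Since $1-\tau/2\ge1/2>\sigma$, (3) shows that (6) holds for small $\varepsilon$. Also
$$\tfrac12\langle H_js,s\rangle\ge\left(\tfrac{\tau}{2\kappa}+o(1)\right)\omega(z)\|s\|,$$
so (15) gives (1). Finally, $\|s\|/\omega(z)=\tau/h+o(1)$ gives (2). If $\eta=0$, this single step is the Newton step, and the run ends.

*Third phase.* Let $\eta>0$. The first step of the second phase decreases each objective by at least $\tau ar^2/4$, and its other steps increase none. By (7) and (16), each component of the slack is now at least $b\rho^2r^2$, where $\rho=(1-\tau)^K$. The current point is $z=y+\rho e+o(r)$. Put
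$$z':=z+d_{SD}(z)/h,\qquad s:=z'+d_N(z')-z.$$
Then $z+s\in\mathcal P$. By Lemma 4, $z'=y+o(r)$, $d_N(z')=o(r)$ and $s=-\rho e+o(r)$.

Since $\langle\nabla F_j(z'),d_N(z')\rangle\le0$, we have $\langle\nabla F_j(z),d_N(z')\rangle\le o(r^2)$. Therefore
$$f(z,s)\le-\omega(z)^2/h+o(r^2)=-(1+o(1))\,\omega(z)\|s\|.$$
As $\Gamma_1<1$, condition (1) holds, and (2) holds as before. Finally,
$$F_j(z+s)\le F_j(z)+f(z,s)+\tfrac b2\|s\|^2\le F_j(z)+b\rho^2r^2+\sigma f(z,s),$$
and the bound on the slack gives (6). □

When $m=1$, Lemma 4 gives $f(x,d_N(x))=-(1+o(1))\omega(x)\|d_N(x)\|$ at the end of the first phase. The Newton step then ends the run for any $\Gamma_1<1$ and any $\eta$, under the same conditions on $\sigma$ and $\Gamma_2$.

## 4 Newton-type Methods with a Prescribed Number of Steps

We now count the iterations that an admissible method needs in order to do the work of one Newton step.

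### 4.1 A Lower Bound for All Directions

The example has $N+1$ separated length scales, and (1) allows a method to gain only one scale per iteration.

**Theorem 6.** *Let $N,m\ge1$ and $23\,\kappa^{-1/(2N)}\le\Gamma_1\le1$. There are $F\in\mathcal Q(a,b)$ with $m$ objectives, a point $\bar x\in\mathcal P$, and points $x^0\notin\mathcal P$ arbitrarily close to $\bar x$ with the following property. For all $\Gamma_2$, $\sigma$ and $\eta$, every run of Algorithm 1 from $x^0$ satisfies*
$$\operatorname{dist}(x^k,\mathcal P)\ge\tfrac12\operatorname{dist}(x^0,\mathcal P),\qquad k=0,\dots,N.$$

*Proof.* Write $\Gamma=\Gamma_1$. For $t>0$ and $i=0,\dots,N$, put
$$h_i:=b(\Gamma^2/512)^i,\qquad\ell_i:=t(64/\Gamma)^i,\qquad g_i:=h_i\ell_i=tb(\Gamma/8)^i.$$
Since $512<23^2$, each $h_i$ lies in $[a,b]$. Let $A:=\operatorname{diag}(h_0,\dots,h_N)$, $\phi(y):=\frac12\langle Ay,y\rangle$ and $y^0:=(\ell_0,\dots,\ell_N)$. Take any $t$ small enough that $\phi(y^0)\le a$.

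If $m=1$, let $F=\phi$ and $x^0=y^0$. Otherwise, let $x^0=(y^0,0)$ and
$$F_j(y,u):=\phi(y)+\tfrac a2(u-c_j)^2,\qquad c_1=-1,\quad c_2=1,\quad c_j\in[-1,1].$$
In both cases $\bar x=0$. For $m\ge2$, the inequality $F(y,u)\le F(x^0)$ implies $\phi(y)\le\phi(y^0)$ and $|u|\le1$. At such a point, $(Ay,0)$ is the shortest convex combination of the gradients. So, for every $m$, each run satisfies $\operatorname{dist}(x^k,\mathcal P)=\|y^k\|$ and
$$\phi(y^k)\le\phi(y^0),\qquad\langle Ay^k,y^{k+1}-y^k\rangle\le-\Gamma\|Ay^k\|\,\|y^{k+1}-y^k\|.\tag{17}$$

Since $\ell_N\le\|y^0\|$, it suffices to prove that $\|y^k-y^0\|\le\ell_k/2$ for $k\le N$. This is clear for $k=0$. Assume it for some $k<N$, and put $s:=y^{k+1}-y^k$. Let $\Pi$ be the projection onto coordinates $0,\dots,k$.

Coordinate $k$ of $y^k$ is at least $\ell_k/2$, and coordinate $i>k$ has modulus at most $3\ell_i/2$. Summing geometric series, we find
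$$\|Ay^k\|\ge\frac{g_k}2,\qquad\|(I-\Pi)Ay^0\|\le\frac{\Gamma g_k}7,\qquad\|(I-\Pi)Ay^k\|\le\frac{\Gamma g_k}4.$$
Hence (17) gives
$$\frac{\Gamma g_k}{4}\|s\|\le-\langle A\Pi y^k,\Pi s\rangle\le3\phi(\Pi y^k)+\phi(\Pi y^{k+1}).\tag{18}$$

The products $g_i\ell_i$ grow by the factor $8$, so $\phi(\Pi y^0)\le\frac47g_k\ell_k$. Convexity of $\phi$ in the remaining coordinates shows that $\phi(y)\le\phi(y^0)$ implies
$$\phi(\Pi y)\le\tfrac47g_k\ell_k+\tfrac17\Gamma g_k\|y-y^0\|.$$
Thus $\phi(\Pi y^k)\le\frac9{14}g_k\ell_k$ and $\phi(\Pi y^{k+1})\le\frac9{14}g_k\ell_k+\frac17\Gamma g_k\|s\|$. Substitution in (18) yields $\|s\|\le24\ell_k/\Gamma$. Therefore
$$\|y^{k+1}-y^0\|\le\ell_k/2+24\ell_k/\Gamma\le\ell_{k+1}/2.\qquad\square$$

### 4.2 A Look-Ahead Newton Method

The matching method explores the quadratic model before it moves. Its building block is a multiobjective proximal step (compare [2]) with an unsquared distance penalty, as in Ekeland's principle [6].

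Let $Q\in\mathcal Q(a,b)$, and let $\omega_Q$ be its criticality measure. For $c\in\,]0,1[$, define
$$\Psi_{z,c}(y):=\max_j\,[Q_j(y)-Q_j(z)]+c\,\omega_Q(z)\|y-z\|.$$
Denote its minimizer by $T_c(z)$ and its minimum by $-M_c(z)$. Progress will be measured by
$$p_Q(z):=M_{1/2}(z)/\omega_Q(z)^2,$$
with $p_Q(z):=+\infty$ if $\omega_Q(z)=0$. This quantity plays the role of an inverse curvature.

**Lemma 7.** *If $\omega_Q(z)>0$, then:*

*(a) $Q(T_c(z))\le Q(z)$ and $\omega_Q(T_c(z))\le c\,\omega_Q(z)$;*

*(b) $1/(8b)\le p_Q(z)\le1/(8a)$ and $\|T_{1/2}(z)-z\|\le\omega_Q(z)/a$;*

*(c) $\|T_{3/4}(z)-z\|\le4p_Q(z)\omega_Q(z)$.*

*Proof.* Write $\omega=\omega_Q(z)$ and $\ell=\|y-z\|$.

(a) The first claim follows from $\Psi_{z,c}(T_c(z))\le0$. By the optimality condition, some convex combination of the gradients at $T_c(z)$ has norm at most $c\omega$.

(b) By (3), $\Psi_{z,1/2}(y)\ge-\omega\ell/2+a\ell^2/2$ for all $y$. Along the steepest descent ray, $\Psi_{z,1/2}(y)\le-\omega\ell/2+b\ell^2/2$.

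(c) At $y=T_{3/4}(z)$, we have $-M_{1/2}(z)\le\Psi_{z,3/4}(y)-\omega\ell/4\le-\omega\ell/4$. □

**Algorithm 3.** *(A Look-Ahead Newton Algorithm)*

**Step 0.** Initialize as in Algorithm 1, with $\sigma<1/2$, $\xi:=(1-2\sigma)/4$ and $\Gamma_1\le\xi/6$.

**Step 1.** Write $x=x^k$, and stop if $\omega(x)=0$. Let $B_j=\nabla^2F_j(x)$, adding a multiple of $I$ only if this is needed to make it positive definite. Put
$$Q_j(y):=\langle\nabla F_j(x),y-x\rangle+\tfrac12\langle B_j(y-x),y-x\rangle,\qquad\bar p:=\frac{\xi^2p_Q(x)}{18\Gamma_1^2},$$
and set $z\leftarrow T_{\Gamma_1}(x)$.

**Step 2.** If $p_Q(z)\ge\bar p$, go to Step 4.

**Step 3.** Let $d$ be the Newton direction of $Q$ at $z$. If $\|d\|\le2\bar p\,\Gamma_1\omega(x)$, set $z\leftarrow z+d$ and go to Step 4. Otherwise set $z\leftarrow T_{3/4}(z)$ and return to Step 2.

**Step 4.** Let $d^k=z-x$, stretched to length $\Gamma_2\omega(x)$ if it is shorter. Perform the line search and updates of Algorithm 1, and return to Step 1.

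Steps 2 and 3 solve convex subproblems and evaluate neither $F$ nor its derivatives. The method does not use $a$, $b$ or $N$.

**Lemma 8.** *Suppose that $aI\preceq B_j\preceq bI$ at a noncritical iterate $x$. Then Step 4 is reached after $O(1+\log\kappa)$ passes through Step 3. At that moment, $s:=z-x$ and $D:=-\max_jQ_j(z)$ satisfy:*

*(a) $\omega_Q(z)\le\Gamma_1\omega(x)$ and $p_Q(z)\ge\bar p$;*

*(b) $-f(x,s)\ge D\ge\Gamma_1\omega(x)\|s\|+\omega(x)^2/(9b)$, and $\omega(x)/(9b)\le\|s\|\le2\omega(x)/a$;*

*(c) $D\ge-(\sigma+\xi)f(x,s)$.*

*Proof.* Write $\omega=\omega(x)$. After $i$ applications of $T_{3/4}$, Lemma 7(a) gives $\omega_Q(z)\le(3/4)^i\Gamma_1\omega$. We have $\|d\|\le\omega_Q(z)/a$ and $\bar p\ge1/(4b)$. So the test in Step 3 succeeds once $(3/4)^i\le1/(2\kappa)$. A Newton step ends at a critical point of $Q$, and hence (a) holds for both exits.

By Lemma 7(c), the distance from $T_{\Gamma_1}(x)$ to the final $z$ is at most
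$$4\bar p\,\Gamma_1\omega\sum_{i\ge0}(3/4)^i+2\bar p\,\Gamma_1\omega=18\bar p\,\Gamma_1\omega.$$
No component of $Q$ increases along the way. With $M:=M_{\Gamma_1}(x)\ge p_Q(x)\omega^2$, we obtain
$$\Psi_{x,\Gamma_1}(z)\le-M+18\bar p\,\Gamma_1^2\omega^2\le-(1-\xi^2)M.$$
That is,
$$D\ge\Gamma_1\omega\|s\|+(1-\xi^2)M.\tag{19}$$
Since $\xi<1/4$, Lemma 7(b) gives $(1-\xi^2)M\ge\omega^2/(9b)$. Item (b) now follows from convexity, (3) and Lemma 1(b).

For (c), put $t:=1-\xi$. The identity $Q_j(x+ts)=t(1-t)\langle\nabla F_j(x),s\rangle+t^2Q_j(z)$ gives
$$M\ge-t(1-t)f(x,s)+t^2D-t\Gamma_1\omega\|s\|.$$
Inserting this in (19), we get
$$\left[1-(1-\xi^2)t^2\right]D\ge-(1-\xi^2)t\xi\,f(x,s).$$
The bracket is at most $2\xi$, and $(1-\xi^2)t\ge1-2\xi$. Thus $D\ge-(\frac12-\xi)f(x,s)$, and $\frac12-\xi=\sigma+\xi$. □

By Lemma 8(b) and Step 4, Algorithm 3 is an instance of Algorithm 1 for every $F$, convex or not. Its limit points are therefore Pareto critical [10, Theorem 8]. In the next theorem, a run that stops is continued by repeating its last point.

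**Theorem 9.** *Let $\bar x$ be Pareto critical, and let $aI\preceq\nabla^2F_j\preceq bI$ for all $j$ on a closed ball $V$ centered at $\bar x$. Let $\varpi$ be a common nondecreasing modulus of continuity of the Hessians on $V$. Assume that $N\ge1$ and*
$$\Gamma_1<\frac{1-2\sigma}{24}\,\kappa^{-1/(2N)},\qquad\Gamma_2\le\frac1{9b}.$$
*Then, for all $x^0$ in a neighborhood of $\bar x$, Algorithm 3 takes unit steps and converges to a Pareto critical point $x^*\in V$. For all $k\ge0$,*
$$\omega(x^{k+N})\le\frac{202\kappa}{a}\,\varpi\!\left(\frac{2\omega(x^k)}a\right)\omega(x^k),\qquad\frac{\omega(x^k)}b\le\|x^k-x^*\|\le\frac{4\omega(x^k)}a.\tag{20}$$
*In particular, convergence is $N$-step superlinear, and it is $N$-step quadratic if the Hessians are Lipschitz continuous on $V$.*

*Proof.* Put $\omega_k:=\omega(x^k)$ and $\varepsilon_k:=\varpi(2\omega_k/a)$. Take $x^0$ so close to $\bar x$ that $\varepsilon_0\le\xi a/(100\kappa)$ and $V$ contains the ball of radius $4\omega_0/a$ around $x^0$. Suppose that the same two properties hold at a noncritical iterate $x=x^k$, and use the notation of Lemma 8.

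By Lemma 8(b), no stretching occurs in Step 4, and
$$\tfrac12\varepsilon_k\|s\|^2\le\xi\omega_k^2/(9b)\le-\xi f(x,s).$$
Then Lemma 8(c) gives $F_j(z)-F_j(x)\le-D+\frac12\varepsilon_k\|s\|^2\le\sigma f(x,s)$. Hence $x^{k+1}=z$.

At $z$, the gradients of $F_j$ and $Q_j$ differ by at most $\nu:=2\varepsilon_k\omega_k/a$, and their Hessians differ by at most $\varepsilon_k$. With $\omega':=\omega_Q(z)$, we get $|\omega_{k+1}-\omega'|\le\nu$, and so $\omega_{k+1}\le\omega_k/2$. The two properties therefore pass to $x^{k+1}$. Summing the step lengths proves convergence and the upper bound on $\|x^k-x^*\|$. The lower bound holds because $\omega$ is $b$-Lipschitz on $V$.

Let $p_k$ be the value of $p_Q(x^k)$ for the model built at $x^k$. We distinguish two cases.

*Case (a): $\omega'\le100\kappa\nu$.* Then $\omega_{k+1}\le101\kappa\nu=(202\kappa/a)\varepsilon_k\omega_k$.

*Case (b): $\omega'>100\kappa\nu$.* Then $0<\omega_{k+1}\le1.01\,\omega'$. Use the point $T_{1/2}(z)$ of the old model as a trial point in the definition of $p_{k+1}$. Its distance to $z$ is at most $\omega'/a$, so
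$$p_{k+1}\omega_{k+1}^2\ge p_Q(z)\omega'^2-\frac{3\nu\omega'}{2a}-\frac{\varepsilon_k\omega'^2}{2a^2}\ge\left(p_Q(z)-\frac1{50b}\right)\omega'^2\ge0.84\,p_Q(z)\omega'^2.$$
Consequently,
$$p_{k+1}\ge\frac{\bar p}2=\left(\frac{\xi}{6\Gamma_1}\right)^2p_k>\kappa^{1/N}p_k.$$

At noncritical iterates, $p_k\in[1/(8b),1/(8a)]$. Case (b) therefore cannot occur $N$ times in a row. Since $\omega_k$ and $\varepsilon_k$ are nonincreasing, the first inequality in (20) follows. □

By Theorem 6 and Lemma 1(a), no instance of Algorithm 1 can guarantee an estimate $\omega(x^N)=o(\omega(x^0))$ as $x^0\to\bar x$ when $\Gamma_1\ge23\,\kappa^{-1/(2N)}$. For quadratic problems, the two theorems give the following count.

**Corollary 10.** *Let $\sigma<1/2$, $\Gamma_2\le1/(9b)$ and $\Gamma_1<c_\sigma:=(1-2\sigma)/24$. Let $N^*$ be the least $N$ such that, for every $F\in\mathcal Q(a,b)$ and every $x^0$, some run of Algorithm 1 reaches $\mathcal P$ within $N$ iterations. Then*
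$$\frac{\log\kappa}{2\log(23/\Gamma_1)}<N^*\le1+\frac{\log\kappa}{2\log(c_\sigma/\Gamma_1)}.$$

*Proof.* Theorem 6 gives the lower bound. For quadratic objectives, $\varpi=0$ and $V$ can be arbitrarily large. The proof of Theorem 9 then applies to every $x^0$ and gives the upper bound. □

## 5 The Newton Method with Safeguarded Directions

We finally turn to Algorithm 2. Define
$$\gamma(\kappa):=\frac{\sqrt{2\kappa+1}}{\kappa+1}.$$
The next lemma replaces the constant $1/(2\kappa)$ in [10, Lemma 9(f)]. Its proof adapts the standard argument for the Kantorovich inequality, whose scalar constant is $2\sqrt\kappa/(\kappa+1)$.

**Lemma 11.** *If $aI\preceq B_j\preceq bI$ for all $j$, then*
$$f(x,d_N(x))\le-\gamma(\kappa)\|d_\lambda(x)\|\,\|d_N(x)\|.$$

*Proof.* Assume that $d:=d_N(x)\ne0$, and put $h:=\langle Bd,d\rangle/\|d\|^2$ and $\beta:=\|Bd\|/\|d\|$. By (4) and (5), $-f(x,d)\ge\frac12(h+a)\|d\|^2$. From $(B-aI)(bI-B)\succeq0$ we get $(a+b)h\ge\beta^2+ab$. Hence
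$$\frac{h+a}2\ge\frac{\beta^2+a^2+2ab}{2(a+b)}\ge\frac{\beta\sqrt{a^2+2ab}}{a+b}=\gamma(\kappa)\beta.\qquad\square$$

**Theorem 12.** *Consider Algorithm 2 with $\Gamma_2\le1/b$, and write $\gamma=\gamma(\kappa)$.*

*(a) Let $\Gamma_1\le\gamma$, and let $\bar x$ be a local Pareto point near which $aI\preceq\nabla^2F_j\preceq bI$ for all $j$. From all $x^0$ near $\bar x$, the algorithm takes pure Newton steps and converges superlinearly. The convergence is quadratic if the Hessians are locally Lipschitz.*

*(b) Let $\gamma<\Gamma_1<1/2$. There is $F\in\mathcal Q(a,b)$, with $n=m=2$ and $0\in\mathcal P$, such that the following holds for all $\mu_{ini}$, $\sigma$ and $\eta$. Every run from a noncritical $x^0$ close enough to $0$ is infinite and satisfies*
$$\omega(x^{k+1})\ge\frac{\Gamma_1-\gamma}{\Gamma_1+\gamma}\,\omega(x^k),\qquad k\ge0.$$

*Proof.* (a) This is [10, Theorem 13] with $\gamma$ in place of $1/(2\kappa)$. The proof there uses the bound on $\Gamma_1$ only to verify (8) for $\mu=0$, and Lemma 11 now does so.

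(b) After rescaling, we may assume that $a=1$ and $b=\kappa$. Note that $\gamma<1/2$ forces $\kappa>6$. Put
$$h_0:=\frac{3\kappa+1}{\kappa+1},\qquad c_0:=\sqrt{(h_0-1)(\kappa-h_0)},\qquad H_1:=\begin{pmatrix}\kappa+1-h_0&c_0\\c_0&h_0\end{pmatrix}.$$
The eigenvalues of $H_1$ are $1$ and $\kappa$. For $w:=(0,1)$, we have $\|H_1w\|^2=2\kappa+1$. For small $\varepsilon>0$, define
$$F_1(x)=-\varepsilon x_1+\tfrac12\langle H_1x,x\rangle,\qquad F_2(x)=(1-\varepsilon)x_1+\tfrac12\|x\|^2.$$
The origin is critical, with the unique multiplier $(1-\varepsilon,\varepsilon)$. Put $H:=(1-\varepsilon)H_1+\varepsilon I$, $h:=\langle Hw,w\rangle<3$, and
$$R(\mu):=\frac{h+1+2\mu}{2\|(H+\mu I)w\|}.$$
As $\varepsilon\to0$, $R(0)\to\gamma$. Fix $\varepsilon$ so small that
$$\tfrac23\left(\Gamma_1/R(0)-1\right)>\tfrac12\left(\Gamma_1/\gamma-1\right).\tag{21}$$

*The accepted shift.* By Lemma 11, test (8) holds whenever $\gamma\big((\kappa+\mu)/(1+\mu)\big)\ge\Gamma_1$, and hence for all large $\mu$. So the shifts tried belong to a finite set that does not depend on $x$.

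Fix one of these shifts, let $d$ be the corresponding direction, and let $x\to0$ through noncritical points. From here on, $o(1)$ refers to this limit. We have $d\to0$, so (4) gives $\lambda^N\to(1-\varepsilon,\varepsilon)$. Both inequalities in (5) are therefore equalities. Subtracting them gives $\langle\nabla F_1(x)-\nabla F_2(x),d\rangle=O(\|d\|^2)$, and thus $d/\|d\|=\pm w+o(1)$. Since $H_1\succeq I$, (4) and (5) yield
$$-f(x,d)=\tfrac12\big(h+1+2\mu+o(1)\big)\|d\|^2=\big(R(\mu)+o(1)\big)\|d_\lambda(x)\|\,\|d\|.\tag{22}$$
Near the origin, an accepted shift must then satisfy $R(\mu)\ge\Gamma_1$. As $R(\mu)\le R(0)\big(1+2\mu/(h+1)\big)$ and $h<3$, (21) gives $\mu/h>\frac12(\Gamma_1/\gamma-1)$. Equivalently,
$$\frac h{h+\mu}<\frac{2\gamma}{\Gamma_1+\gamma}.\tag{23}$$

*The resulting progress.* Near the origin, the point of least norm on the line through the two gradients lies between them. Hence $\omega(x)=|\langle\nabla F_\lambda(x),w(x)\rangle|$ for every $\lambda\in\Delta$, where $w(x)\to w$ is a unit normal to that line.

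The next iterate is $x+td$, with $0<t\le\max\{1,\Gamma_2\|d_\lambda(x)\|/\|d\|\}$. Using $\lambda=\lambda^N(x)$ at both points, we obtain
$$\omega(x)=\big(h+\mu+o(1)\big)\|d\|,\qquad\omega(x+td)=\big|h+\mu-th+o(1)\big|\,\|d\|.\tag{24}$$
If $t\le1$, then (23) bounds $th/(h+\mu)$. Otherwise $t\le(\|Hw\|+\mu)/\kappa+o(1)$. Since $h\le\|Hw\|\le\sqrt{2\kappa+1}$, in this case
$$\frac{th}{h+\mu}\le\frac{\sqrt{2\kappa+1}}\kappa+o(1)\le2\gamma+o(1).$$
As $\Gamma_1+\gamma<1$, both cases give
$$\frac{\omega(x+td)}{\omega(x)}\ge1-\frac{2\gamma}{\Gamma_1+\gamma}$$
on a neighborhood of the origin. By Lemmas 1(b) and 2, runs that start close enough to the origin remain in this neighborhood. □

When $\Gamma_1\sqrt\kappa$ is large, Algorithm 2 thus needs at least of order $\Gamma_1\sqrt\kappa\log(1/\delta)$ iterations on this example to reduce $\omega$ to $\delta\,\omega(x^0)$.

For $\mu=0$, (22) and (24) give
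$$\frac{-f(x,d_N(x))}{\omega(x)\|d_N(x)\|}\to\frac{h+1}{2h}>\frac23 .$$
The rejected Newton direction therefore satisfies the original safeguard (1), and it would solve the problem in one step. In this example, the loss comes entirely from using $d_\lambda$ in place of $d_{SD}$ in test (8).

## 6 Final Remarks

The restriction $\Gamma_1\le1/(2\kappa)$ of [10] can be relaxed to exactly $\gamma(\kappa)$ without changing the method. It can be relaxed to order $\kappa^{-1/(2N)}$ if $N$ steps may replace one Newton step. On quadratic problems it can be relaxed to exactly $(1+\sqrt\eta)/2$ if any finite number of steps is allowed. For the monotone line search, the last threshold is $1/2$, the same number that limits the range of $\Gamma_1$ in Algorithm 2.

The experiments in [10] use $\Gamma_1=10^{-6}$. For this value, Theorem 12(a) extends the guaranteed range from $\kappa\le5\times10^5$ to about $\kappa\le2\times10^{12}$. Our lower bounds matter for larger angle parameters or for extremely ill-conditioned problems. They concern a fixed $\Gamma_1$, and do not apply to acceptance tests that weaken near a solution, such as the one in [5].

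Theorem 5 is an existence result and gives no bound on the number of iterations. We leave open how that number grows as $\Gamma_1$ approaches $(1+\sqrt\eta)/2$.

## References

[1] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization*. SIAM, Philadelphia, 2014.

[2] H. Bonnel, A. N. Iusem, and B. F. Svaiter. Proximal methods in vector optimization. *SIAM J. Optim.*, 15(4):953–970, 2005.

[3] J. Chen, X. Jiang, L. Tang, and X. Yang. On the convergence of Newton-type proximal gradient method for multiobjective optimization problems. arXiv:2308.10140, 2023.

[4] J. Chen and X. Yang. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792, 2026.

[5] T. De Luca, F. Facchinei, and C. Kanzow. A semismooth equation approach to the solution of nonlinear complementarity problems. *Math. Program.*, 75:407–439, 1996.

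[6] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.

[7] J. Fliege, L. M. Graña Drummond, and B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM J. Optim.*, 20(2):602–626, 2009.

[8] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51(3):479–494, 2000.

[9] D. S. Gonçalves, M. L. N. Gonçalves, and J. G. Melo. A cubic regularization method for multiobjective optimization. arXiv:2506.08181, 2025.

[10] M. L. N. Gonçalves, F. S. Lima, and L. F. Prudente. Globally convergent Newton-type methods for multiobjective optimization. *Comput. Optim. Appl.*, 83:403–434, 2022. Statement numbers refer to the preprint of February 10, 2021.

[11] K. Mita, E. H. Fukuda, and N. Yamashita. Nonmonotone line searches for unconstrained multiobjective optimization problems. *J. Global Optim.*, 75:63–90, 2019.

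[12] L. F. Prudente and D. R. Souza. Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429, 2023.

[13] P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

[14] A. Uschmajew and B. Vandereycken. A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions. arXiv:2106.08020, 2021.

[15] H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.*, 14(4):1043–1056, 2004.
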